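\documentclass{article}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\W}{\mathcal W}
\newcommand{\one}{\mathbf 1}
\newcommand{\cqfd}{\hfill$\blacksquare$}
\newtheorem{theorem}{\sc Theorem}[section]
\newtheorem{lemma}{\sc Lemma}[section]
\newtheorem{corollary}{\sc Corollary}[section]
\newtheorem{remark}{\sc Remark}[section]

\begin{document}

\title{Time-invariant links between two panels of distributions and the strict Blackwell order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study when a single map, not assumed monotone, carries the distributions of one panel onto those of another at each of $n$ periods. Blackwell's inequalities are necessary. For positive H\"older densities on cubes or tori, with source dimension $p$ at least the target dimension, we prove that their strict form is sufficient for an exact Lipschitz link. On tori the link is $C^\infty$ when the densities are. This determines the interior and the closure of the hypothesis of a constant link, and the alternatives that can be detected. For trigonometric designs on tori, the least Lipschitz constant of a link reproducing a given smooth positive noise is of order $n^{1/p}$. For atomless laws on standard Borel spaces, every noise having a density is reproduced exactly by a measurable link.

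\medskip
\textbf{keywords} panel data; comparison of experiments; purification; simultaneous transport
\end{abstract}

\section{Introduction}

Two groups of subjects are often followed over the same periods, and one wishes to know whether a single transformation accounts for the difference between them. Let $F_t$ and $G_t$, $1\le t\le n$, be the laws of the measurements $X_t\in\X$ and $Y_t\in\Y$. For real measurements, Boutahar, Ghattas and Pommeret \cite{bgp} proposed to test whether the monotone map $F_t^{-1}\circ G_t$ is free of $t$, with a view to estimating it afterwards. They left the multivariate case open. There monotonicity has no canonical meaning, and what remains of their hypothesis is
\[
H_0:\quad\text{there is a map $h$ such that } X_t\overset{d}{=}h(Y_t)\ \text{ for all } t\le n .
\]
We call such a map a \emph{link}. Conditions under which an invertible link is determined by finitely many pairs of laws are given in \cite{by}. We are concerned with the prior question: which panels have a link at all?

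A necessary condition is classical. Call \emph{random link} a Markov kernel $K$ with $G_tK=F_t$ for all $t$, and write $f=(f_1,\dots,f_n)$ and $g=(g_1,\dots,g_n)$ for the densities. By Blackwell's theorem (\cite{bla}, see also \cite{tor}), a random link between standard Borel spaces exists if and only if
\begin{equation}\label{bl}
\int_\X\Phi(f)\ \le\ \int_\Y\Phi(g)\qquad\text{for every sublinear }\Phi:\R^n\to\R .
\end{equation}
The difficulty is to remove the randomization. For atomless $G_t$ this was done by Dvoretzky, Wald and Wolfowitz \cite{dww} when $\X$ is finite, and in \cite{edw} when it is countable. For uncountable $\X$ it can fail (see \cite{ls,fp}). It is possible when $\Y$ carries a continuous variable independent of the likelihood ratios, which then serves as a random seed (see \cite{ssww,wz}). But no such variable exists when the likelihood ratios are a countable-to-one function of $y$, the usual situation once $n$ exceeds the dimension. Nutz, Wang and Zhang \cite{nwz} dispensed with a seed for martingale couplings on the line, which correspond to two periods, and raised the question in higher dimension. Approximate results are found in \cite{akr}, and \cite{gaz} approximates a random link by a neural map with an additional input variable. The maps given by the exact results above are only measurable. For $n=1$, regular maps are provided by the theorems of Moser \cite{mos} and Dacorogna and Moser \cite{dm}.

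In this paper we obtain regular links for any number of periods. For positive H\"older densities on cubes or tori, with $\dim\Y\ge\dim\X$, the strict form of (\ref{bl}) yields a Lipschitz link (Theorem \ref{main}). On tori the link is as smooth as $C^\infty$ if the densities are. As an illustration, let the $Y_t$ have smooth positive densities on the circle and let $X_t=Y_t+\xi$ modulo one, where $\xi$ is an independent Gaussian error. Then one $C^\infty$ function $h$ satisfies $h(Y_t)\overset{d}{=}Y_t+\xi$ for all $t\le n$, exactly.

Two further theorems complete the picture. The first gives the exact order in $n$ of the Lipschitz constant needed to reproduce a smooth positive noise, for trigonometric designs on tori. The second extends the theorem of Dvoretzky, Wald and Wolfowitz to all kernels having a density, on arbitrary standard Borel spaces.

Section 2 contains the existence theorem. Long panels are treated in Section 3 and general spaces in Section 4. Section 5 draws the consequences for testing and estimation, and Section 6 concludes.

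\section{Existence of a link}

Write $\T=\R/\Z$ and $\one=(1,\dots,1)$. The density of the image of $g\,dy$ under $h$ is denoted by $h_\#g$, and $\|\cdot\|_s$ is the norm of the Banach algebra $C^{0,s}$. Let $\Gamma\subset\R^n$ be the closed convex cone generated by the vectors $g(y)$. We work under the following assumptions.
\begin{itemize}
\item Assumption 1. $(\Y,\X)$ is $(\T^p,\T^q)$ or $([0,1]^p,[0,1]^q)$, with $p\ge q\ge1$.
\item Assumption 2. The Lebesgue densities $f_t$ and $g_t$ are positive and belong to $C^{0,s}$, for some $s\in(0,1)$.
\item Assumption 3. The functions $g_1,\dots,g_n$ are linearly independent.
\end{itemize}

\begin{remark}\label{red}
Assumption 3 is no restriction. If a random link exists, every linear relation between the $G_t$ also holds between the $F_t$, so redundant periods can be deleted.
\end{remark}

\begin{theorem}\label{main}
Under Assumptions 1--3 the following statements are equivalent.
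\begin{itemize}
\item[(a)] (Strict Blackwell order.) For every $x$ the vector $f(x)$ is interior to $\Gamma$, and (\ref{bl}) is strict whenever $\Phi$ is not linear on $\Gamma$.
\item[(b)] For some $\delta\in(0,1)$ there is a random link with $K(y,dx)\ge\delta\,dx$ for all $y$.
\item[(c)] Every vector of probability densities in $C^{0,s}$ that is uniformly close enough to $f$, including $f$ itself, equals $h_\#g$ for some Lipschitz map $h:\Y\to\X$.
\end{itemize}
When they hold, the following is also true.
\begin{itemize}
\item[(i)] On tori the link can be chosen to be a submersion of class $C^{1,s}$, and of class $C^\infty$ if $f$ and $g$ are $C^\infty$.
\item[(ii)] For every random link $K$ there are links $h_j$, with the above regularity, such that for all continuous $\varphi$
\[
\int\varphi(h_j(y),y)\,dy\ \longrightarrow\ \iint\varphi(x,y)\,K(y,dx)\,dy .
\]
\end{itemize}
\end{theorem}

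\begin{remark}
If $f$ satisfies (\ref{bl}), then $(1-\delta)f+\delta\one$ satisfies (b). Hence, for fixed $g$ and in the uniform topology on positive $C^{0,s}$ densities, the set of $f$ having a Lipschitz link has interior (a) and closure (\ref{bl}). The condition $p\ge q$ is needed, since otherwise a Lipschitz map has a negligible range. Section 5 shows that (\ref{bl}) alone is not sufficient, and that on cubes Lipschitz cannot in general be replaced by $C^1$.
\end{remark}

The proof uses $my$ modulo one as a seed, for a large integer $m$. This is the device of Poincar\'e's method of arbitrary functions (see \cite{hop}), and it gives an approximate link. We then choose the kernel that is being imitated so as to cancel the error exactly. Turning a strict inequality into an equation by fast oscillations is in the spirit of Nash \cite{nas}. Three lemmas are needed.

\begin{lemma}\label{dual}
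Statements (a) and (b) are equivalent.
\end{lemma}

\paragraph{Proof}
The vector $\one=\int g$ is interior to $\Gamma$. Otherwise a nonzero linear form would be nonnegative on $\Gamma$ and vanish at $\one$, hence at every $g(y)$, contrary to Assumption 3. Subtracting from $\Phi$ a subgradient at $\one$ changes both sides of (\ref{bl}) equally. We may therefore take $\Phi\ge0$ and $\Phi(\one)=0$. Put $f^\delta=(f-\delta\one)/(1-\delta)$. Statement (b) says that there is a random link from $g$ to $f^\delta$ for some $\delta$.

Assume (b). Averages of $f^\delta$ over Borel sets lie in $\Gamma$, so $f^\delta(x)\in\Gamma$ for all $x$, and $f(x)=(1-\delta)f^\delta(x)+\delta\one$ is interior to $\Gamma$. Moreover
\[
\int\Phi(f)\le(1-\delta)\int\Phi(f^\delta)\le(1-\delta)\int\Phi(g).
\]
Thus (\ref{bl}) is strict unless $\Phi(g)\equiv0$, in which case $\Phi$ vanishes on $\Gamma$.

Assume (a). Choose a compact set $A$ containing $\one$ and all $f^\delta(x)$ for small $\delta$, whose closed $\eta$-neighbourhood $A'$ lies in the interior of $\Gamma$. The vectors $\int bg$, with $b\ge0$ bounded, form a convex cone that is dense in $\Gamma$ and so contains its interior. Hence $A'$ lies in the convex hull of finitely many of them. By Jensen's inequality there is $M$ such that
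\begin{equation}\label{jen}
\sup_{A'}\Phi\le M\int\Phi(g)\qquad\text{for all sublinear }\Phi\ge0 .
\end{equation}
Suppose that (b) fails. By Blackwell's theorem there are $\delta_j\to0$ and sublinear $\Phi_j\ge0$, with $\Phi_j(\one)=0$, such that $\int\Phi_j(f^{\delta_j})>\int\Phi_j(g)$. By (\ref{jen}) the right-hand side is positive, and we normalize it to $1$.

A subgradient $\ell$ of $\Phi_j$ at $z\in A$ satisfies $\ell(z)=\Phi_j(z)\ge0$ and $\ell\le\Phi_j\le M$ on $A'$. Therefore $|\ell|\le M/\eta$. Let $\Psi_j$ be the supremum of these linear forms, among which is $0$. It is sublinear and $M/\eta$-Lipschitz, and $0\le\Psi_j\le\Phi_j$, with $\Psi_j=\Phi_j$ on $A$. A locally uniform subsequential limit $\Psi$ satisfies
\[
\int\Psi(f)\ge1\ge\int\Psi(g).
\]
By (a), $\Psi$ is linear on $\Gamma$. It is nonnegative and vanishes at the interior point $\one$, so it vanishes on $\Gamma$. This contradicts $\int\Psi(f)\ge1$.
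\cqfd

\begin{lemma}\label{ma}
Let $j\ge0$ be an integer and $\beta\in(0,1)$. For each positive probability density $\rho\in C^{j,\beta}(\T^q)$ there is a unique $u\in C^{j+2,\beta}(\T^q)$ of mean zero with
\[
I+D^2u>0,\qquad\det(I+D^2u)=\rho .
\]
The map $x\mapsto x+\nabla u(x)$ is a diffeomorphism of $\R^q$ and of $\T^q$. The operator $U:\rho\mapsto\nabla u$ is $C^\infty$ from this set of densities into $C^{j+1,\beta}$.
\end{lemma}

\paragraph{Proof}
All but the last assertion is the regularity theorem for optimal transport on the torus (see \cite{cor} and \cite{caf}). The map $u\mapsto\det(I+D^2u)$ is polynomial, and its values have integral one. Its derivative $\dot u\mapsto\mathrm{cof}(I+D^2u):D^2\dot u$ is elliptic with $C^{j,\beta}$ coefficients. This operator has index zero by Schauder theory, and its kernel consists of the constants by the maximum principle. It is thus an isomorphism between the spaces of functions of mean zero, and the inverse function theorem applies.
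\cqfd

\medskip
Consider now the case of tori, and write $y=(y',y'')\in\T^q\times\T^{p-q}$. Let $k(x,y)>0$ satisfy $\int k\,dx=1$, with $y\mapsto k(\cdot,y)$ smooth into $C^{0,s}$. Put $v(\cdot,y)=U(k(\cdot,y))$. For an integer $m$, define $h(y)$ as the unique point of $\T^q$ such that
\begin{equation}\label{defh}
h(y)+v(h(y),y)=my'\quad\text{modulo }\Z^q .
\end{equation}
By the implicit function theorem $h$ is $C^{1,s}$, and
\begin{equation}\label{dh}
Dh=(I+D_xv)^{-1}(mP-D_yv),\qquad\text{where }Py=y' .
\end{equation}
We apply this construction to the kernels
\[
k_w(x,y)=k_0(x,y)+a(y)\cdot w(x),\qquad w\in\W .
\]
Here $k_0$ and $a:\T^p\to\R^n$ are $C^\infty$, and $\int k_0\,dx=1$. The set $\W$ consists of functions $\T^q\to\R^n$ of mean zero for which $k_w>0$. It is assumed bounded in $C^{0,s}$ and closed in the uniform norm. The resulting objects are denoted by $v_w$ and $h_{m,w}$.

\begin{lemma}\label{rie}
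For all large $m$ and all $w\in\W$, the map $h=h_{m,w}$ is a submersion, and the operator $R=R_{m,w}$ defined in (\ref{R}) below satisfies
\begin{equation}\label{cov}
\int\varphi(h(y),y)\,dy=\int R(\varphi k_w)(x)\,dx
\end{equation}
for all continuous $\varphi$. If $b(x,y)=\gamma(y)b_0(x,y)$ with $\gamma\in C^{0,s}$ and $b_0\in C^\infty$, then
\begin{equation}\label{est}
\sup_{w\in\W}\Big\|R_{m,w}b-\int b(\cdot,y)\,dy\Big\|_s=O(m^{-s}),
\end{equation}
and $w\mapsto R_{m,w}b$ is continuous for the uniform norms.
\end{lemma}

\paragraph{Proof}
Fix $\beta<s$. The set $\W$ is compact in $C^{0,\beta}$, and on $\W$ this topology is that of uniform convergence. By Lemma \ref{ma}, the derivatives of $v=v_w$ in $y$ of order at most two are continuous functions of $(w,y)$ with values in $C^1(\T^q)$. In particular they are bounded. For large $m$, (\ref{dh}) then shows that $h$ is a submersion.

For $z\in\R^q$ and large $m$, the equation $my'=z+v(z,y',y'')$ has a unique solution $y'=\psi(z,y'')\in\R^q$, by contraction. The map $\psi(\cdot,y'')$ is the inverse of a lift of $h(\cdot,y'')$. It induces a diffeomorphism of $\R^q/m\Z^q$ onto $\T^q$, with
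\begin{equation}\label{dpsi}
D_z\psi=(mI-D_{y'}v)^{-1}(I+D_xv).
\end{equation}
For $c\in\{0,\dots,m-1\}^q$ put $y_c=(\psi(x+c,y''),y'')$, and define
\begin{equation}\label{R}
Rb(x)=\int_{\T^{p-q}}\frac1{m^q}\sum_c\frac{b(x,y_c)}{\det\big(I-m^{-1}D_{y'}v(x,y_c)\big)}\,dy''.
\end{equation}
The integral is omitted if $p=q$. This function is periodic in $x$ and continuous in $w$. Since $\det(I+D_xv)=k_w$, the change of variables $y'=\psi(z,y'')$ gives (\ref{cov}).

By periodicity it is enough to prove (\ref{est}) on $x\in[-1,2]^q$. Put $\bar y_c=(c/m,y'')$. By the equation defining $\psi$ and by (\ref{dpsi}), the function $x\mapsto y_c-\bar y_c$ has $C^1$ norm $O(1/m)$, uniformly in $c$, $y''$ and $w$. Consequently, as functions of $x$,
\begin{align*}
\|\gamma(y_c)-\gamma(\bar y_c)\|_s&=O(m^{-s}),\\
\|b_0(x,y_c)-b_0(x,\bar y_c)\|_{C^1}&=O(m^{-1}),\\
\|\det(I-m^{-1}D_{y'}v(x,y_c))^{-1}-1\|_{C^1}&=O(m^{-1}).
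\end{align*}
So $Rb$ is within $O(m^{-s})$, in the norm $\|\cdot\|_s$, of the Riemann sum $\int m^{-q}\sum_cb(\cdot,\bar y_c)\,dy''$. This sum is within $O(m^{-s})$ of $\int b(\cdot,y)\,dy$, because $y\mapsto b(\cdot,y)$ is $s$-H\"older with values in $C^1$.
\cqfd

\paragraph{Proof of Theorem \ref{main}}
If (c) holds, take a link $h$ from $g$ to $f^\delta$ for a small $\delta$. The kernel that returns $h(y)$ with probability $1-\delta$, and a uniform point otherwise, gives (b).

By Assumption 3 the map $b\mapsto\int bg$ sends $C^\infty(\Y)$ onto $\R^n$. So there is a $C^\infty$ function $a:\Y\to\R^n$ with $\int g\,a^{\top}dy=I$. If $K$ is as in (b) and $f'$ is uniformly close to $f$, then $K(y,dx)+a(y)\cdot(f'-f)(x)\,dx$ satisfies (b) for $f'$. In view of Lemma \ref{dual}, it remains to construct a link from $g$ to $f$ under (b), and to prove (i) and (ii). We begin with tori.

\emph{Step 1: a smooth kernel.} Mollify $K$ in $x$. This gives a bounded kernel density that sends $g$ to a mollification of $f$. Then mollify in $y$ at a much smaller scale. We obtain a $C^\infty$ function $k_0\ge\delta$, with $\int k_0\,dx=1$, such that $f_0=\int k_0g\,dy$ is uniformly as close to $f$ as we wish. Put $w_0=f-f_0$. We may assume that $\|a\|_\infty\|w_0\|_\infty\le\delta/4$. Let
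\[
\W=\Big\{w\in C^{0,s}(\T^q;\R^n):\ \int w=0,\quad\|a\|_\infty\|w-w_0\|_s\le\delta/4\Big\}.
\]
This set is convex, and compact for the uniform norm. On it $k_w\ge\delta/2$.

\emph{Step 2: cancelling the error.} By (\ref{cov}) and (\ref{R}),
\begin{equation}\label{push}
(h_{m,w})_\#g=R(gk_0)+R(ga^{\top})\,w=f_0+w+e_m(w),
\end{equation}
where the second equality defines $e_m$. By (\ref{est}), $\|e_m(w)\|_s=O(m^{-s})$ uniformly on $\W$. Integrating (\ref{push}) gives $\int e_m(w)=0$. For large $m$ the map $w\mapsto w_0-e_m(w)$ therefore sends $\W$ continuously into itself. By Schauder's theorem it has a fixed point $w=w_m$, and then
\[
(h_{m,w})_\#g=f_0+w_0=f .
\]
Thus $h_{m,w}$ is a link, and it is a $C^{1,s}$ submersion.

\emph{Step 3: regularity.} Let $f$ and $g$ be $C^\infty$. For large $m$ the matrix $R(ga^\top)=I+O(m^{-s})$ is everywhere invertible, so
\[
w=R(ga^\top)^{-1}\big(f-R(gk_0)\big).
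\]
Suppose that $w\in C^{j,s}$. By Lemma \ref{ma}, $y\mapsto v_w(\cdot,y)$ is smooth into $C^{j+1,s}$. Hence $v_w$, $D_{y'}v_w$ and $\psi$ are $C^{j+1,s}$ in all their variables. Formula (\ref{R}) contains no derivative in $x$, so the right-hand side above is $C^{j+1,s}$. By induction $w$ is $C^\infty$, and so is $h_{m,w}$. This proves (i).

\emph{Step 4: approximation.} As $m\to\infty$ we have $w_m\to w_0$. For $\varphi\in C^\infty$, (\ref{cov}) and (\ref{est}) give
\[
\int\varphi(h_{m,w_m}(y),y)\,dy\to\iint\varphi\,k_{w_0}\,dx\,dy .
\]
As the scales in Step 1 tend to zero, $k_{w_0}\,dx\,dy$ converges weakly to $K(y,dx)\,dy$. A diagonal argument proves (ii) for kernels satisfying (b). Any other random link $K_1$ is the limit of the kernels $(1-\epsilon)K_1+\epsilon K$, which satisfy (b).

\emph{Step 5: cubes.} Let $\tau(z)=2\,\mathrm{dist}(z,\Z)$, applied to each coordinate. It is a Lipschitz measure-preserving map of the torus onto the cube. Consider the densities $g\circ\tau$ and $f\circ\tau$. Given $y$, draw $x$ from $K(\tau y,\cdot)$ and return $(\pm x_1/2,\dots,\pm x_q/2)$ with independent symmetric signs. This is a random link between them that satisfies (b).

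All these objects are even in each coordinate. In Step 1 take even mollifiers and an even $a$, and keep in $\W$ only the even functions. By uniqueness in Lemma \ref{ma}, $v_w(\sigma x,\sigma'y)=\sigma v_w(x,y)$ for all changes of signs $\sigma,\sigma'$. Then (\ref{defh}) gives $h_{m,w}(\sigma y',\sigma''y'')=\sigma h_{m,w}(y)$. So $e_m(w)$ is even and Step 2 applies. For the resulting link $h$ we have $\tau\circ h=\bar h\circ\tau$, where $\bar h(y)=\tau(h(y/2))$. The map $\bar h$ is Lipschitz and $\bar h_\#g=\tau_\#(f\circ\tau)=f$. Statement (ii) follows by taking images under $\tau$.
\cqfd

\section{Long panels}

The link of Theorem \ref{main} depends on the number of periods. To measure this dependence we use designs whose resolution grows with $n$. Put $e_\ell(y)=\exp(2\pi i\,\ell\cdot y)$ and $\Lambda=\{\ell\in\Z^p:|\ell|_\infty\le D\}$, where $D\ge1$. A \emph{trigonometric design} is a family of $n=(2D+1)^p$ probability densities on $\T^p$ forming a basis of the span of $(e_\ell)_{\ell\in\Lambda}$.

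\begin{theorem}\label{long}
Let $p\ge q$, and let $K$ be a Markov kernel from $\T^p$ to $\T^q$ with a positive $C^\infty$ density $k$. There are constants $c_1,c_2>0$, depending only on $K$, with the following property. For every trigonometric design, with $F_t=G_tK$, the least Lipschitz constant $L_n$ of a link satisfies
\[
c_1\,n^{1/p}\le L_n\le c_2\,n^{1/p}.
\]
\end{theorem}

Fix $s=1/2$. For a function $b(x,y)$ put $[b]_r=\max_{|\gamma|\le r}\sup_y\|\partial_y^\gamma b(\cdot,y)\|_s$, taking the maximum over components for vectors. For $v$ with values in $\R^q$, $j\in\Z^q$ and $\ell\in\Z^p$, let
\[
I_{j,\ell}(b,v)(x)=\int b(x,y)\,e_\ell(y)\exp\{2\pi i\,j\cdot(my'-x-v(x,y))\}\,dy .
\]

\begin{lemma}\label{osc}
If $[v]_{r+1}\le M$, $m\ge4qM$, $|\ell|_\infty\le m/4$ and $j\ne0$, then
\[
\|I_{j,\ell}(b,v)\|_s\le C(p,q,r,M)\,|j|^{1-r}m^{-r}\,[b]_r .
\]
\end{lemma}

\paragraph{Proof}
Choose $\kappa\le q$ with $|j_\kappa|=|j|_\infty$. The derivative in $y_\kappa$ of the phase $\ell\cdot y+j\cdot(my'-x-v)$ is $mj_\kappa\omega$, where $\|\omega(\cdot,y)-1\|_s\le1/4+qM/m\le1/2$. So $\omega$ is invertible in the Banach algebra, and $[1/\omega]_r\le C$. Integrating by parts $r$ times in $y_\kappa$ produces the factor $(m|j|)^{-r}$. The exponential has norm $\|\cdot\|_s$ at most $C|j|$.
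\cqfd

\paragraph{Proof of Theorem \ref{long}}
The span of the design contains a probability density $J$ with $\int\mathrm{dist}(y,0)J(y)\,dy\le C/D$, for instance a product of Jackson kernels. By linearity any link $h$ satisfies $h_\#J=\int kJ\,dy\ge\min k$. If $h$ is $L$-Lipschitz, then
\[
\tfrac14\min k\le\int\mathrm{dist}(h(y),h(0))\,J(y)\,dy\le CL/D .
\]
This is the lower bound.

For the upper bound let $m\ge8D$, so that $n\le m^p$. Below, the constants and the meaning of ``large $m$'' depend only on $K$. Consider the real Banach space of families $w=(w_\ell)_{\ell\in\Lambda}$ of complex $C^{0,s}$ functions of mean zero, with $w_{-\ell}=\overline{w_\ell}$, under the norm $\|w\|=\sum_\ell\|w_\ell\|_s$. Put
\[
k_w=k+\sum_{\ell\in\Lambda}w_\ell(x)e_{-\ell}(y),\qquad r_0=q+4,\qquad\epsilon=m^{-r_0-p-1},
\]
and restrict $w$ to the ball $\|w\|\le\epsilon$. There $[k_w-k]_{r_0+1}\le Cm^{-p}$. For large $m$, the densities $k_w(\cdot,y)$ thus stay in a neighbourhood of the compact set $\{k(\cdot,y)\}$ on which the derivatives of $U$ up to order $r_0+2$ are bounded. Define $v_w$ and $h=h_{m,w}$ by (\ref{defh}). Then $[v_w]_{r_0+1}\le C$, and $h$ is $Cm$-Lipschitz by (\ref{dh}).

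The derivatives of order at most two of $w\mapsto I_{j,\ell}(k_w,v_w)$, in unit directions, have the form $I_{j,\ell}(b,v_w)$ with $[b]_{r_0}\le C|j|^2m^{2r_0}$. By Lemma \ref{osc} their norms are at most $C|j|^{-q-1}m^{r_0}$ for $j\neq0$. Hence
\[
E(w)=\Big(\sum_{j\ne0}I_{j,\ell}(k_w,v_w)\Big)_{\ell\in\Lambda}
\]
is of class $C^2$ on the ball, and $\|D^2E\|\le Cm^{r_0+p}$.

At $w=0$ the bounds are much better, because every $[v_0]_r$ is bounded independently of $m$. The derivative of the term $(j,\ell)$ in the direction $\dot w$ is
\[
\sum_{\ell_1\in\Lambda}I_{j,\ell-\ell_1}\Big(\dot w_{\ell_1}-2\pi i\,k\;j\cdot DU(k(\cdot,y))\dot w_{\ell_1},\ v_0\Big),
\]
where $DU$ is extended by complex linearity. Here $|\ell-\ell_1|_\infty\le m/4$, and the amplitude has norm $[\,\cdot\,]_r$ at most $C_r|j|\,\|\dot w_{\ell_1}\|_s$. Lemma \ref{osc} with $r=r_0+2p+2$ yields
\[
\|E(0)\|+\|DE(0)\|\le Cm^{p-r}=C\epsilon/m .
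\]
Together with the bound on $D^2E$, this gives $\|DE\|\le C/m$ and $\|E\|\le C\epsilon/m$ on the ball.

We now identify $E$. Let $\varphi$ be continuous on $\T^q$ and let $S_y(x)=x+v_w(x,y)$. The $j$th Fourier coefficient of $\varphi\circ S_y^{-1}$ is $\int\varphi(x)e^{-2\pi ij\cdot S_y(x)}k_w(x,y)\,dx$. The Fej\'er means of this series converge uniformly, also in $y$. Evaluate them at $my'$ and integrate against $e_\ell$. Since the series defining $E$ converges absolutely, we get
\[
h_\#e_\ell=\sum_{j\in\Z^q}I_{j,\ell}(k_w,v_w)=\int k\,e_\ell\,dy+w_\ell+E(w)_\ell .
\]
In particular $E(w)_\ell$ has mean zero and $E(w)_{-\ell}=\overline{E(w)_\ell}$. So, for $m\ge m_0(K)$, the map $-E$ is a contraction of the ball into itself. At its fixed point $h_\#e_\ell=\int ke_\ell\,dy$ for all $\ell\in\Lambda$, that is, $h$ is a link. Taking $m=\max(8D,m_0)$ ends the proof.
\cqfd

\section{General state spaces}

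If a measurable link is enough, no compactness, smoothness or condition on the dimensions is needed. In this section $\X$ and $\Y$ are standard Borel spaces.

\begin{theorem}\label{borel}
Let $G_1,\dots,G_n$ be atomless. Let $K$ be a Markov kernel such that all the laws $K(y,\cdot)$ are absolutely continuous with respect to one $\sigma$-finite measure. Then there is a measurable $h$ such that $h(Y_t)$ has law $G_tK$ for every $t\le n$.
\end{theorem}

\begin{remark}
With counting measure one recovers the matching of laws in \cite{dww} and \cite{edw}. With Lebesgue measure the theorem covers any atomless laws on $\R^p$ and any additive error having a density.
\end{remark}

We prove a more general statement. Let $\nu$ be an atomless probability on $\Y$, let $g\in L^1(\nu;\R^n)$, and let $K$ be any kernel. Disintegrate $K(y,dx)\nu(dy)=\pi_x(dy)\mu(dx)$. Denote by $V_x$ the smallest linear subspace that contains $g(y)$ for $\pi_x$-almost every $y$.

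\begin{lemma}\label{span}
If $V_x$ takes countably many values outside a $\mu$-null set, there is a measurable $h$ such that
\[
\int_{h^{-1}(B)}g\,d\nu=\int K(y,B)\,g(y)\,\nu(dy)\qquad\text{for all Borel sets }B\subset\X .
\]
\end{lemma}

\paragraph{Proof}
We first replace $K$ by a kernel of countable rank. Fix a countable algebra generating the Borel sets of $\Y$. For a partition $A_1,\dots,A_J$ taken from it, let $b(x)$ be the $n\times J$ matrix with columns $\int_{A_j}g\,d\pi_x$. For almost every $x$, some such partition makes the range of $b(x)$ equal to $V_x$.

Matrices with a given range $V$ form an open subset of $V^J$, on which the pseudo-inverse $b\mapsto b^+$ is continuous. This subset is a countable union of closed balls $O$ such that
\[
|\bar b^+(b-\bar b)\one|_\infty\le1\qquad\text{for all }b,\bar b\in O .
\]
Up to a null set, $\X$ therefore splits into countably many Borel cells $Q$ of positive measure. To each cell correspond a partition and a ball $O$ such that $b(x)\in O$ on $Q$. Let $\bar b\in O$ be the $\mu$-average of $b$ over $Q$, and put
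\[
\theta(x)=\one+\bar b^+(b(x)-\bar b)\one,\qquad x\in Q .
\]
The coordinates of $\theta$ are nonnegative, with average one. Also $\bar b\,\theta(x)=b(x)\one=\int g\,d\pi_x$. For $\iota=(Q,j)$ define
\[
\lambda_\iota=\frac{\theta_j\,\mu|_Q}{\mu(Q)},\qquad p_\iota(y)=1_{A_j}(y)\,K(y,Q).
\]
Each $\lambda_\iota$ is a probability, $\sum_\iota p_\iota=1$ almost everywhere, and $\int p_\iota g\,d\nu$ is $\mu(Q)$ times the $j$th column of $\bar b$. Hence
\begin{equation}\label{rank}
\int K(y,B)\,g\,d\nu=\sum_\iota\lambda_\iota(B)\int p_\iota\,g\,d\nu .
\end{equation}

The two remaining steps are classical. Put $\tilde g=(1,g)$. Following \cite{lin}, consider the families $(p'_\iota)$ with $p'_\iota\ge0$, $\sum p'_\iota\le1$ and $\int p'_\iota\tilde g\,d\nu=\int p_\iota\tilde g\,d\nu$. They satisfy $\sum p'_\iota=1$, and they form a convex set that is compact for the product of the weak-star topologies. Take an extreme point. If two of its coordinates exceeded some $\epsilon>0$ on a set of positive measure, that set would support a nonzero $u$ with $|u|\le\epsilon$ and $\int u\tilde g\,d\nu=0$, since $\nu$ is atomless. Moving $\pm u$ from one coordinate to the other would contradict extremality. So the extreme point is a partition $(B_\iota)$ of $\Y$, with $\int_{B_\iota}g\,d\nu=\int p_\iota g\,d\nu$.

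Finally, by Lyapunov's convexity theorem, every Borel set can be cut into two halves for the vector measure $\tilde g\nu$. Repeated halving of $B_\iota$ gives the binary digits of a function $Z_\iota:B_\iota\to[0,1]$ such that $\int_{\{Z_\iota\in A\}}g\,d\nu=|A|\int_{B_\iota}g\,d\nu$ for all Borel $A\subset[0,1]$. On $B_\iota$, let $h$ be $Z_\iota$ followed by a Borel map carrying Lebesgue measure to $\lambda_\iota$. The conclusion follows from (\ref{rank}).
\cqfd

\paragraph{Proof of Theorem \ref{borel}}
Take $\nu=n^{-1}\sum_tG_t$ and $g_t=dG_t/d\nu$. Since $K$ has a density, $\pi_x\ll\nu$ for almost every $x$. So $V_x$ is of the form $V(A)$, the smallest subspace containing $g(y)$ for $\nu$-almost every $y\in A$.

Every set of positive measure has a subset of positive measure on which $\dim V(\cdot)$ is minimal. By exhaustion, $\Y$ splits up to a null set into countably many sets $A_j$, such that $V(A)=V(A_j)$ for every $A\subset A_j$ of positive measure. Each $V(A)$ is then a sum of finitely many of the spaces $V(A_j)$. There are countably many such sums, and Lemma \ref{span} applies.
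\cqfd

\begin{remark}
Let $(X,Y)$ be a martingale pair in $\R^d$ with $Y$ atomless. Suppose that, almost surely, the law of $Y$ given $X$ is not carried by an affine hyperplane. Lemma \ref{span} with $g(y)=(1,y)$ gives a map $h$ such that $h(Y)\overset{d}{=}X$ and $\E[Y\mid h(Y)]=h(Y)$. This answers, in the nondegenerate case, the existence question raised in \cite{nwz} for higher dimensions.
\end{remark}

\section{Statistical consequences}

We observe $N$ independent copies of the pair of trajectories $(X_t,Y_t)_{t\le n}$. The dependence over time and between the two panels is arbitrary. Let $\mathcal M$ be the set of laws whose marginals satisfy Assumptions 1--3, with a given exponent $s$ and a given bound on the H\"older seminorms. The null hypothesis is that a Lipschitz link exists, with no bound imposed on its constant.

\paragraph{Powers.}
The alternatives that can be detected are exactly those violating (\ref{bl}).

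\begin{corollary}\label{test}
Let $n$ be fixed and $\alpha\in(0,1)$. For every $N$, any test of level $\alpha$ in $\mathcal M$ has power at most $\alpha$ at every law of $\mathcal M$ satisfying (\ref{bl}). There are tests of level $\alpha$ whose power tends to one, as $N\to\infty$, at every other law of $\mathcal M$.
\end{corollary}

\paragraph{Proof}
Take a law satisfying (\ref{bl}). With probability $\delta$, replace the trajectory $(X_t)$ by independent uniform variables. The new law is in $\mathcal M$ and satisfies (b), so it belongs to the null by Theorem \ref{main}. The law of the sample moves by at most $N\delta$ in total variation. Letting $\delta\to0$ proves the first assertion.

For the second we use Le Cam's deficiency $\Delta(f,g)=\inf_K\sum_t\|F_t-G_tK\|_1$. It vanishes under the null. It is positive when (\ref{bl}) fails, because sublinear functions are Lipschitz. Let $\hat f,\hat g$ be histograms with $\lceil N^{1/(2s+p)}\rceil$ bins on each axis. Kernels contract total variation, so uniformly on $\mathcal M$
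\[
\E|\Delta(\hat f,\hat g)-\Delta(f,g)|\le\sum_t\E\big(\|\hat f_t-f_t\|_1+\|\hat g_t-g_t\|_1\big)\le CnN^{-s/(2s+p)} .
\]
Reject when $\Delta(\hat f,\hat g)$ exceeds this bound divided by $\alpha$. Markov's inequality gives both the level and the consistency.
\cqfd

\paragraph{Estimation.}
Under (b), take Lipschitz links $h_j$ converging to $K$ as in Theorem \ref{main}(ii). For each fixed $i$,
\[
\int\mathrm{dist}(h_i,h_j)\,dy\ \longrightarrow\ \iint\mathrm{dist}(h_i(y),x)\,K(y,dx)\,dy\ \ge\ \delta/4 .
\]
So infinitely many links lie at mutual distance at least $\delta/5$. At no interior point of the null hypothesis do the marginal laws identify the link.

\paragraph{Repeated cross-sections of a Markov chain.}
Let $(Z_t)$ be a time-homogeneous Markov chain on $\T^q$ with positive $C^\infty$ initial and transition densities. Apply Theorem \ref{main} and Remark \ref{red} with $Y_t=Z_{t-1}$ and $X_t=Z_t$. For each $n$ we obtain a $C^\infty$ map $h$ whose iterates satisfy $h^t(Z_0)\overset{d}{=}Z_t$ for all $t\le n$. Finitely many marginal laws, even if known exactly, cannot distinguish this chain from a smooth deterministic system.

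\paragraph{Two counterexamples.}
The first shows that (\ref{bl}) does not imply even a measurable link. On the circle, take a positive trigonometric design with $D=2$, and let $K$ add $0$ or $1/2$ with equal probabilities. Suppose that $h$ is a link, let $Y$ be uniform and put $X=h(Y)$. By linearity $X$ is uniform, and
\[
\E[e_2(Y)\mid X]=e_2(X),\qquad\E[e_1(Y)\mid X]=0 .
\]
The first equality forces $Y-X\in\{0,1/2\}$. The second shows that both values have conditional probability $1/2$. So $X$ is not a function of $Y$, which is a contradiction.

The second shows that on cubes with $p=q$ there may be no $C^1$ link. Let $u\not\equiv0$ be smooth, of mean zero and compactly supported in the open cube, with $|u|<1$. Take
\[
g_1=f_1=1,\qquad g_2=1+u,\qquad f_2=1+\epsilon(x_1-\tfrac12).
\]
For small $\epsilon>0$ the kernel density $1+\epsilon(x_1-\frac12)u(y)/\int u^2$ gives (b). A $C^1$ link would preserve Lebesgue measure. For every ball $B$ we would have $|B|\le|h(B)|\le\int_B|\det Dh|$, hence $|\det Dh|\ge1$. So $h$ would be open, and would send the support of $u$ to a compact subset of the open cube. Then $f_2-f_1=h_\#u$ would vanish near the boundary, which is false.

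\section{Concluding remarks}

An injective link, such as the increasing link of \cite{bgp}, gives equality in all of Blackwell's inequalities. Under Assumptions 1--3, dropping injectivity enlarges the null hypothesis until its closure is the whole Blackwell order, even if the link is required to be Lipschitz. A multivariate test that is meant to justify estimating the link must therefore impose more than regularity, for instance injectivity or a numerical bound on the Lipschitz constant. For trigonometric designs on $\T^p$, a bound $L$ excludes a given smooth positive noise only when the number of periods is at least of order $L^p$.

Some questions are not settled here. On the boundary of the Blackwell order a link may or may not exist, and Lemma \ref{span} gives only a sufficient condition there. On unbounded domains we obtain measurable links only. It would also be of interest to find the order of the least Lipschitz constant for other designs.

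\end{document}
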